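# Regression without Training Inputs: The Worst-Case Rate Loss over Monotone $b$-Bit Antenna Arrays Is $b+O(1)$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an i.i.d. Gaussian codebook and nearest neighbor decoding, the output processing function and the code rate can be learnt by regression on training pairs. We study how much generalized mutual information (GMI) can still be guaranteed when the training inputs are removed. The channels considered are monotone arrays: a real scalar input drives $p$ conditionally independent $k$-level outputs, each with a nondecreasing likelihood ratio. From the output distribution alone, the receiver can guarantee a rate at most $0.585$ bit below the optimal GMI of the known channel with each antenna erased with probability one half. No constant below $0.5$ bit works for all $k$. Relative to the full array, the worst-case loss over arrays of all sizes lies between $\log k$ and $\log k+6.3$ nats. The lower bound persists when any fixed number of training pairs is supplied. Polynomially many unlabeled outputs suffice, with high probability, for a loss of at most $\log k+6.4$ nats and no over-estimation.

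## I. Introduction

A receiver with many cheap antennas may face unknown gains, nonlinearities, noise laws and quantizer thresholds. Zhang, Wang, Shen and Liang [1] showed how to avoid modeling these. For an i.i.d. Gaussian codebook of power $P$ and a nearest neighbor decoder, the best output processing function is $\mathbf E[X|Y]$, and its GMI is $\frac12\log(P/\mathsf{mmse})$. They proposed to learn this function and a code rate from training pairs, and their experiments spend 800 known symbols on eight antennas. This leads us to ask: "How much of the rate can be guaranteed if no known symbol is ever sent?"

Universal decoders also dispense with training, by fitting the received block to each candidate codeword [2]. As in [1], we require instead a fixed metric and a rate, both chosen before transmission.

Without some assumption on the channel, no positive rate can be guaranteed (Section IV). We assume that the antennas are independent given the input and that each responds monotonically to it. The quantized channels in the learning experiments of [1] have these properties. We assume no parametric form or smoothness, and the channel need not be identifiable from its outputs.

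Section II supposes that the output distribution is known. We show that the best guaranteed rate is $\frac12\log(P/\mathsf{bmse})$, where the blind mean squared error $\mathsf{bmse}$ solves a projection problem. Let $\mathsf{hmse}$ be the minimum mean squared error (MMSE) of the known channel when each antenna is kept independently with probability one half. For every monotone array with $k$ levels we prove
$$\mathsf{bmse}-\mathsf{mmse}\le\tfrac94(\mathsf{hmse}-\mathsf{mmse}),\qquad \mathsf{hmse}\le(346k)^2\,\mathsf{mmse}.$$
An example shows that $9/4$ cannot be replaced by a number below $2$, and that a loss of $\log k$ is unavoidable. Thus, with $b$-bit quantizers, training is worth $b+O(1)$ bits per channel use in the worst case. The GMI itself can grow without bound with the number of antennas.

Section III gives an algorithm that uses finitely many unlabeled outputs and controls the over-estimation probability uniformly over monotone arrays. Section IV discusses the assumptions, Section V concludes, and the Appendix contains a case study. Logarithms are natural, rates are in nats unless bits are indicated, and from now on $P=1$.

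Later work on this model has enlarged the class of metrics for a known channel [3], and has given guarantees for learning from input-output pairs [4], [5]. The closest results without labels come from item response theory. Douglas [6] and He [7] proved that monotone response curves become identifiable as the number of items tends to infinity, under conditions on their derivatives. Cui and Xu [8] quantify the ambiguity in latent variable models with flexible latent distributions. Our bounds hold for every finite monotone array and compare the blind error with that array's own MMSE, which is what a rate guarantee requires.

Several of our tools are borrowed. A known label distribution and conditional independence have been used to estimate risk without labels [9], [10]. The link between monotone regression and the Wasserstein distance appears in [11]. Lemma 3 combines the Efron–Stein inequality with the stability of bagging [12]. Proposition 3 follows Le Cam's use of tests to bound estimation error [13], and Section III uses the sets of Yatracos [14].

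## II. Channels with Known Output Distribution

### A. Model and Review of Generalized Mutual Information

The input is $X\sim\mathcal N(0,1)$, with distribution function $\Phi$.

**Definition 1.** A *monotone array* with $p$ antennas and $k\ge2$ levels is a memoryless channel $W(y|x)=\prod_{i=1}^pW_i(y_i|x)$, $y\in\{1,\dots,k\}^p$, such that for all $i$, $x<x'$ and $j<j'$,
$$W_i(j|x)\,W_i(j'|x')\ge W_i(j|x')\,W_i(j'|x).\tag{1}$$

An example is $Y_i=q_i(\chi_i(X)+Z_i)$, with nondecreasing distortions $\chi_i$, nondecreasing $k$-level quantizers $q_i$, and independent log-concave noises $Z_i$. For $k=2$, (1) says only that $W_i(2|x)$ is nondecreasing, so every noise law is allowed.

The decoder minimizes $\sum_n[g(y_n)-ax_n]^2$ over an i.i.d. Gaussian codebook, where $a\ne0$. By [1, Prop. 4], its GMI is
$$I_W(g,a)=\sup_{\gamma\ge0}\Big\{\frac{\log(1+\gamma)-\gamma}{2}-\frac{\gamma^2}{1+\gamma}\frac{\mathbf E[g(Y)^2]}{2a^2}+\gamma\frac{\mathbf E[Xg(Y)]}{a}\Big\}.\tag{2}$$
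This vanishes if $\mathbf E[Xg(Y)]/a\le0$. By [1, Props. 1 and 3],
$$\sup_aI_W(g,a)=\frac12\log\frac1{1-\Delta_g},\qquad\Delta_g=\frac{(\mathbf E[Xg(Y)])^2}{\mathbf E[g(Y)^2]}.\tag{3}$$
The maximum over $g$ is $I_W^*=\frac12\log(1/\mathsf{mmse})$, attained by $m_W(y)=\mathbf E[X|Y=y]$.

Any upper bound on the mean squared error supplies both a scaling parameter and a rate.

**Lemma 1.** If $\mathbf E[(X-g(Y))^2]\le U<1$, then $I_W(g,1-U)\ge\frac12\log(1/U)$.

*Proof:* At $\gamma=(1-U)/U$, the expression in (2) equals $\frac12\log(1/U)+\frac12-\mathbf E[(X-g(Y))^2]/(2U)$. **Q.E.D.**

### B. Optimal Blind Output Processing

Let $Q$ be the output distribution of a monotone array, and let $\mathcal W(Q)$ be the set of all monotone arrays with this output distribution. Norms and inner products of functions of $y$ are taken in $L^2(Q)$. Let $g_Q$ be the element of least norm in the closed convex hull of $\{m_W:W\in\mathcal W(Q)\}$, and define
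$$\mathsf{bmse}=1-\|g_Q\|^2.$$
Clearly $\mathsf{bmse}\ge\mathsf{mmse}$ for every $W\in\mathcal W(Q)$.

**Proposition 1.** The largest rate that can be guaranteed from $Q$ is
$$\max_{g,a}\ \inf_{W\in\mathcal W(Q)}I_W(g,a)=\frac12\log\frac1{\mathsf{bmse}}.$$
When this rate is positive, it is attained by $g=g_Q$ and $a=1-\mathsf{bmse}$.

*Proof:* The least-norm property gives $\langle m_W,g_Q\rangle\ge\|g_Q\|^2$. Hence $\mathbf E[(X-g_Q(Y))^2]\le\mathsf{bmse}$ under every $W\in\mathcal W(Q)$, and Lemma 1 gives achievability.

For the converse, (2) depends only on $g/a$, so let $a=1$. Since $g_Q$ lies in the closed convex hull,
$$\inf_W\langle m_W,g\rangle\le\langle g_Q,g\rangle\le\|g_Q\|\,\|g\|.$$
Thus either some $W$ has $I_W(g,1)=0$, or $\inf_W\Delta_g\le\|g_Q\|^2$ and (3) applies. **Q.E.D.**

### C. Comparison with a Random Half of the Array

Let $S$ be a uniformly random subset of $\{1,\dots,p\}$, independent of $(X,Y)$. Write $\mathbf E_S$ and $\mathrm{var}_S$ for the mean and variance over $S$ alone. Define
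$$m_S=\mathbf E[X|Y_S],\qquad\mathsf{hmse}=\mathbf E_S\mathbf E[(X-m_S)^2].$$
Then $\frac12\log(1/\mathsf{hmse})$ is the optimal GMI of the known channel when each antenna is independently erased with probability one half at each use.

A function of $y$ is called nondecreasing if it is nondecreasing in each coordinate. We first record three standard facts.

**Lemma 2.** For a monotone array, the following hold.

(a) If $f$ is nondecreasing, so is $x\mapsto\mathbf E[f(Y)|X=x]$.

(b) If $\psi$ is nondecreasing and $\psi(X)$ is integrable, then $\mathbf E[\psi(X)|Y_S]$ has a nondecreasing version for each fixed $S$.

(c) If $\psi$ is bounded and nondecreasing, and $\tilde X\sim\mathcal N(0,1)$ is coupled with $X$ in any way, then $\mathbf E[\tilde X\psi(X)]\le\mathbf E[X\psi(X)]$.

*Proof:* Likelihood ratio order implies stochastic order. Together with conditional independence, this gives (a).

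Multiplying (1) over $i\in S$ shows that, on the support of $Y_S$, the posterior of $X$ increases with $y_S$ in likelihood ratio order. A nondecreasing function on a subset of a finite partially ordered set extends to the whole set. This gives (b).

For (c), let $\Psi$ be a primitive of $\psi$. It is convex, so $\psi(X)(\tilde X-X)\le\Psi(\tilde X)-\Psi(X)$. The right side has mean zero. **Q.E.D.**

The next lemma bounds a variance given $X$ by a quantity that depends only on $Q$.

**Lemma 3.** Suppose that the antennas are conditionally independent given $X$. If, for each $i$, the function $u_i$ does not depend on $y_i$, then for any function $u$,
$$\mathbf E\,\mathrm{var}(u(Y)|X)\le\sum_i\|u-u_i\|^2.\tag{4}$$
If $u=\mathbf E_Sf_S$, where $f_S$ depends only on $y_S$, then
$$\mathbf E\,\mathrm{var}(u(Y)|X)\le\mathbf E_S\|f_S-u\|^2.\tag{5}$$

*Proof:* Inequality (4) is the Efron–Stein inequality [15, Thm. 3.1], applied given $X$. For (5), take $u_i=\mathbf E_S[f_S\,|\,i\notin S]$. Let $\epsilon_i=1$ if $i\in S$ and $\epsilon_i=-1$ otherwise. Then $u-u_i=\mathbf E_S[\epsilon_i(f_S-u)]$. The $\epsilon_i$ are orthonormal, so Bessel's inequality gives $\sum_i(u-u_i)^2\le\mathbf E_S(f_S-u)^2$ at every $y$. **Q.E.D.**

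**Proposition 2.** Every monotone array satisfies
$$\mathsf{bmse}\le\mathsf{mmse}+\tfrac94(\mathsf{hmse}-\mathsf{mmse}).$$
In particular, the rate in Proposition 1 is at least $\frac12\log(1/\mathsf{hmse})-\log\frac32$.

*Proof:* Let $W$ be the given array, with input $X$, and put $m=m_W$. Consider a finite convex combination $\bar m=\sum_j\theta_jm_{W^{(j)}}$ with $W^{(j)}\in\mathcal W(Q)$. It suffices to prove the stated bound for $1-\|\bar m\|^2$.

Realize the input $X_j$ of $W^{(j)}$ so that $X_j$ and $X$ are conditionally independent given a common output $Y$. Define operators on $L^2(Q)$ by
$$K_jf=\mathbf E\big[\,\mathbf E[f(Y)|X_j]\,\big|\,Y\big],\qquad K=\sum_j\theta_jK_j.$$
They are self-adjoint with eigenvalues in $[0,1]$, and
$$\langle f,f-K_jf\rangle=\mathbf E\,\mathrm{var}(f(Y)|X_j).\tag{6}$$

By Lemma 2(a) and (b), both $f=Km$ and $\psi_j(x)=\mathbf E[f(Y)|X_j=x]$ are nondecreasing. Lemma 2(c) therefore gives
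$$\langle m_{W^{(j)}},f\rangle=\mathbf E[X_j\psi_j(X_j)]\ge\mathbf E[X\psi_j(X_j)]=\langle m,K_jf\rangle.$$
Averaging over $j$ yields $\langle\bar m,Km\rangle\ge\|Km\|^2$, so $\|\bar m\|\ge\|Km\|$. Hence
$$1-\|\bar m\|^2\le\mathsf{mmse}+\|m\|^2-\|Km\|^2.\tag{7}$$

For $\lambda\in[0,1]$ and real $s,t$, the Cauchy–Schwarz inequality gives
$$[1-(1-\lambda)^2](s+t)^2\le(2-\lambda)(1+\lambda)(\lambda s^2+t^2)\le\tfrac94(\lambda s^2+t^2).$$
Put $u=\mathbf E_Sm_S$. Apply this inequality in an orthonormal eigenbasis of $K$, with $1-\lambda$ the eigenvalue and $s,t$ the coordinates of $u$ and $m-u$. We obtain
$$\|m\|^2-\|Km\|^2\le\tfrac94\big(\langle u,u-Ku\rangle+\|m-u\|^2\big).$$
By (6), and by (5) applied to each $W^{(j)}$, the expression in parentheses is at most
$$\mathbf E_S\|m_S-u\|^2+\|m-u\|^2=\mathbf E_S\|m-m_S\|^2=\mathsf{hmse}-\mathsf{mmse}.$$
Substituting into (7) completes the proof. **Q.E.D.**

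### D. The Cost of Halving the Array

It remains to compare $\mathsf{hmse}$ with $\mathsf{mmse}$. We measure distances between inputs by
$$\rho_i(s,t)=\sum_j\sqrt{W_i(j|s)W_i(j|t)},\qquad d_i=-\log\rho_i,\qquad d=\sum_id_i.$$

**Lemma 4.** Consider a monotone array in which each $W_i(\cdot|x)$ is strictly positive on an alphabet that does not depend on $x$. Let $s\le x\le t$.

(a) $d_i(s,t)\ge d_i(s,x)+d_i(x,t)$.

(b) For any input distribution on $[s,t]$, $I(X;Y)\le2d(s,t)$.

(c) Let $\alpha$ and $\alpha'$ be the laws of $Y_S$ under input distributions on $(-\infty,s]$ and $[t,\infty)$, respectively. Then $\sum\sqrt{\alpha\alpha'}\le\prod_{i\in S}\rho_i(s,t)$.

*Proof:* Fix $i$ and write $w_x=W_i(\cdot|x)$. The ratio $w_x/w_s$ is nondecreasing and $w_x/w_t$ is nonincreasing. Chebyshev's inequality for oppositely ordered functions gives
$$\rho_i(s,t)=\sum w_x\sqrt{w_s/w_x}\sqrt{w_t/w_x}\le\rho_i(s,x)\rho_i(x,t),$$
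which is (a).

For (b), put $\bar w=(w_s+w_t)/2$ and $\omega=w_sw_t/\bar w$. The same inequality, with weights $\omega$, gives
$$\sum\frac{w_x^2}{\bar w}=\sum\omega\,\frac{w_x}{w_s}\,\frac{w_x}{w_t}\le\frac{(\sum\omega w_x/w_s)(\sum\omega w_x/w_t)}{\sum\omega}.$$
The two factors in the numerator add up to $2$, so their product is at most $1$. Also $\sum\omega\ge(\sum\sqrt{\omega\bar w})^2=\rho_i(s,t)^2$. By Jensen's inequality, $D(w_x\|\bar w)\le2d_i(s,t)$. Now sum over $i$. This proves (b), because mutual information is at most the average divergence from any fixed output law.

For (c), the function $\Lambda(y)=\prod_{i\in S}\sqrt{W_i(y_i|t)/W_i(y_i|s)}$ is nondecreasing. Lemma 2(a) gives $\sum\alpha\Lambda\le\mathbf E[\Lambda|X=s]$ and $\sum\alpha'/\Lambda\le\mathbf E[1/\Lambda|X=t]$. Both bounds equal $\prod_{i\in S}\rho_i(s,t)$, and the Cauchy–Schwarz inequality finishes the proof. **Q.E.D.**

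We also use two known facts about a real random variable $Z$ with a log-concave density.

- Its differential entropy is at least $1+\frac12\log\mathrm{var}\,Z$ [16, Thm. 1.1].
- If $Z$ is symmetric about zero, then $\mathbf E[Z^4]\le6(\mathbf E[Z^2])^2$ [17].

For an interval $H$, let $V(H)=\Pr[X\in H]\,\mathrm{var}(X|X\in H)$, and put $\kappa=2\pi/e$. Suppose that an observation $O$ satisfies $I(X;O\,|\,X\in H)\le\iota$. The first fact and the entropy bound on estimation error [18, Cor. to Thm. 8.6.6] then give, for every function $f$,
$$V(H)\le\kappa e^{2\iota}\,\mathbf E\big[(X-f(O))^2\,\mathbf 1\{X\in H\}\big].\tag{8}$$

**Proposition 3.** Every monotone array with $k$ levels satisfies $\mathsf{hmse}\le(346k)^2\,\mathsf{mmse}$.

*Proof:* We partition the input line into cells. The full array will carry little information inside each cell, while a random half will nearly identify the cell.

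*Step 1: Smoothing.* Delete the output symbols of probability zero, and convolve each $W_i(j|\cdot)$ with a narrow Gaussian density. The result is continuous and strictly positive. It satisfies (1) by the composition formula for totally positive kernels [19].

As the width tends to zero, the smoothed functions converge almost everywhere to the original ones. For each $S$,
$$\|m_S\|^2=\sum_y\frac{(\mathbf E[X\mathbf 1\{Y_S=y\}])^2}{\Pr[Y_S=y]}$$
also converges. Indeed, a term whose denominator tends to zero is at most $\mathbf E[X^2\mathbf 1\{Y_S=y\}]$, which tends to zero. We may thus assume continuity and strict positivity.

*Step 2: Fine cells.* Place a cut at $0$. Moving to the right, place a new cut whenever the distance $d$ from the previous cut first reaches $1/2$. Do the same to the left. Call the resulting intervals fine cells.

Let $[s,t]$ be a union of $\ell$ consecutive bounded fine cells. Let $D_i$ be the sum of the distances $d_i$ across these cells, so that $\sum_iD_i=\ell/2$. Across one cell $d_i\le1/2$, and $1-e^{-z}\ge z/(1+z)$ gives $d_i\le\frac32(1-\rho_i)$.

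The quantity $1-\rho_i$ is at most the total variation distance between the two laws. By a monotone coupling, this distance is at most the increase of $\mathbf E[Y_i|X=x]$ across the cell. Hence $D_i\le\frac32(k-1)$. In particular, there are finitely many fine cells.

By Lemma 4(a),
$$1-\rho_i(s,t)\ge1-e^{-D_i}\ge\frac{D_i}{1+D_i}\ge\frac{2D_i}{3k}.$$
Consequently
$$\mathbf E_S\prod_{i\in S}\rho_i(s,t)=\prod_i\Big(1-\frac{1-\rho_i(s,t)}2\Big)\le e^{-\ell/(6k)}.\tag{9}$$

*Step 3: Lower bound for the full array.* From left to right, group the fine cells into coarse cells $C_1,C_2,\dots$ of $6k$ fine cells each. The last coarse cell may contain fewer.

Given that $X$ lies in a fine cell, $I(X;Y)\le1$ by Lemma 4(b). For the two half-lines, this follows by taking limits of bounded intervals. The chain rule then gives $I(X;Y\,|\,X\in C_l)\le\log(6k)+1$. Summing (8) over $l$, we find
$$G:=\sum_lV(C_l)\le\kappa(6ek)^2\,\mathsf{mmse}.\tag{10}$$

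*Step 4: Upper bound for a random half.* Let $C_l$ have probability $\pi_l$ and centroid $c_l$. Let $T$ be the index of the coarse cell containing $X$, so that $G=\mathbf E[(X-c_T)^2]$. Let $\alpha_l$ be the law of $Y_S$ given $T=l$. Then
$$\begin{aligned}\mathbf E\,\mathrm{var}(c_T|Y_S)&=\sum_{l<l'}(c_l-c_{l'})^2\sum_y\frac{\pi_l\alpha_l(y)\,\pi_{l'}\alpha_{l'}(y)}{\sum_j\pi_j\alpha_j(y)}\\&\le\frac12\sum_{l<l'}\sqrt{\pi_l\pi_{l'}}\,(c_l-c_{l'})^2\sum_y\sqrt{\alpha_l(y)\alpha_{l'}(y)}.\end{aligned}\tag{11}$$
Fix $l'=l+\nu$. There are $6k(\nu-1)$ bounded fine cells between $C_l$ and $C_{l'}$. By Lemma 4(c) and (9), the last sum in (11) has mean at most $e^{-(\nu-1)}$ over $S$.

Let $H=C_l\cup\dots\cup C_{l'}$, and let $Z$ be the difference of two independent copies of $X$ conditioned on $H$. It is symmetric and log-concave. Jensen's inequality and the fourth moment bound give
$$\frac{2\pi_l\pi_{l'}}{\Pr[X\in H]^2}(c_l-c_{l'})^4\le\mathbf E[Z^4]\le24\,\mathrm{var}(X|X\in H)^2.$$
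Taking square roots and using (8) with $O=T$, we obtain
$$\sqrt{\pi_l\pi_{l'}}\,(c_l-c_{l'})^2\le\sqrt{12}\,V(H)\le\sqrt{12}\,\kappa(\nu+1)^2\sum_{j=l}^{l'}V(C_j).$$
For a given $\nu$, each cell belongs to at most $\nu+1$ of the intervals $H$. Therefore
$$\mathbf E_S\mathbf E\,\mathrm{var}(c_T|Y_S)\le\sqrt3\,\kappa\,G\sum_{\nu\ge1}(\nu+1)^3e^{-(\nu-1)}\le167\,G,$$
since the series is less than $41.67$ and $\sqrt3\,\kappa<4.004$.

Finally, estimate $X$ by $\mathbf E[c_T|Y_S]$. The triangle inequality gives $\mathsf{hmse}\le(1+\sqrt{167})^2G$. Combine this with (10), noting that $(1+\sqrt{167})\,6e\sqrt\kappa<346$. **Q.E.D.**

### E. A Lower Bound

In the following construction, each range of inputs is served by one working quantizer. It is hidden among many quantizers that output pure noise on that range.

**Proposition 4.** Fix $k\ge2$, an integer $L\ge0$, and $\eta>0$. For some $p$, there is a finite family of monotone arrays with common $Q$, $\mathsf{mmse}$ and $\mathsf{hmse}$ that has the following properties.

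(a) $\mathsf{bmse}\ge(k^2-\eta)\,\mathsf{mmse}$ and $\dfrac{\mathsf{bmse}-\mathsf{mmse}}{\mathsf{hmse}-\mathsf{mmse}}\ge2-\eta$.

(b) Suppose that a possibly randomized algorithm knows the family, observes $L$ training pairs with adaptively chosen inputs, and outputs $g$. Then, for some member $W$,
$$\mathbf E\Big[\sup_aI_W(g,a)\Big]\le I_W^*-\log k+\eta.$$

*Proof:* Let $N$ and $r$ be large integers. Partition the line into blocks, namely the intervals of length $1/N$ that tile $[-N,N]$ and the two remaining half-lines. Split each block into $k$ intervals of equal probability, called cells.

At each boundary between blocks, install $r$ noiseless comparators. For each block $b$, install $r$ further antennas $(b,1),\dots,(b,r)$. These output $1$ when $x$ is to the left of the block and $k$ when $x$ is to its right. Inside the block, antenna $(b,\sigma_b)$ outputs the index of the cell containing $x$, and the others output independent uniform symbols. Each antenna satisfies (1). The family is indexed by $\sigma=(\sigma_b)_b$.

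The output reveals the block $B$ containing $X$. Given $B$, its $r$ antennas are i.i.d. uniform and all other outputs are determined. Thus $Q$ does not depend on $\sigma$. By symmetry, neither do $\mathsf{mmse}$ and $\mathsf{hmse}$.

Let $G$ be the sum of $V$ over the blocks. The sum of $V$ over the cells is $\mathsf{mmse}$. As $N\to\infty$,
$$G\sim\frac1{12N^2},\qquad\mathsf{mmse}\sim\frac1{12k^2N^2},\qquad\max_bV(b)=O(N^{-3}).\tag{12}$$
Indeed, on compact sets the density becomes constant across each block. A bounded block contributes at most $N^{-2}$ times its probability, and the half-lines contribute at most $e^{-N^2/2}$.

Let block $b$ have probability $\pi_b$ and centroid $c_b$. Let $e_j(Y)$ be the centroid of the cell reported by antenna $(B,j)$, minus $c_B$. Given $B=b$, the $e_j$ are i.i.d. with mean zero and some variance $v_b$. Moreover,
$$\sum_b\pi_bv_b=G-\mathsf{mmse},\qquad m_{W_\sigma}=c_B+e_{\sigma_B}.$$

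The average of $m_{W_\sigma}$ over $\sigma$ is $c_B+\frac1r\sum_je_j$. Hence
$$\mathsf{bmse}\ge G-\frac{G-\mathsf{mmse}}r.$$
As $r\to\infty$ with $N$ fixed, $S$ contains a comparator at every boundary with probability tending to one. It contains a given working antenna with probability one half. So $\mathsf{hmse}\to(G+\mathsf{mmse})/2$. Taking $N$ large and then $r$ large proves (a).

For (b), draw $\sigma$ uniformly. Write $g=\mathbf E[g|B]+g_1$, where the expectation is over $Y\sim Q$. Let the subscript $b$ denote inner products given $B=b$, and define
$$\xi_b=\frac{\langle g_1,e_{\sigma_b}\rangle_b^2}{\|g_1\|_b^2}\le v_b,\qquad\xi=\sum_b\pi_b\xi_b\le G-\mathsf{mmse},$$
with $0/0=0$. The Cauchy–Schwarz inequality gives
$$\Delta_g\le\sum_b\pi_b(c_b^2+\xi_b)=1-G+\xi.$$
By (3) and $\log z\le z-1$,
$$\sup_aI_W(g,a)\le\frac12\log\frac1{G-\xi}\le\frac12\log\frac1G+\frac{\xi}{2\,\mathsf{mmse}}.$$

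Condition on the training data and the algorithm's randomness. At most $L$ blocks contain a training input. For every other block, $\sigma_b$ is still uniform, and Bessel's inequality bounds the conditional mean of $\xi_b$ by $v_b/r$. Hence
$$\mathbf E[\xi]\le G/r+L\max_bV(b).$$
By (12), the bound in (b) holds on average over $\sigma$ for large $N$ and $r$. It therefore holds for some $\sigma$. **Q.E.D.**

Part (b) applies even when the best scaling parameter and the resulting GMI are revealed to the receiver. Propositions 1–4 now give the worst-case loss.

**Corollary 1.** For every $k\ge2$, with the supremum over all $p$ and all monotone arrays with $k$ levels,
$$\log k\le\sup_W\Big(I_W^*-\frac12\log\frac1{\mathsf{bmse}}\Big)\le\log(519k)<\log k+6.3.$$

In particular, for fixed $k$ the relative loss, called the receding level in [1], tends to zero along any sequence of monotone arrays with $I_W^*\to\infty$.

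## III. Learning from Unlabeled Outputs

The receiver now observes $n$ i.i.d. outputs of an unknown monotone array, generated by Gaussian inputs that it does not see. It must choose $(g,a,R)$. As in [1], the over-estimation probability is $\Pr[R>I_W(g,a)]$.

### A. An Observable Bound on the Mean Squared Error

Let $w(g)$ be the quadratic Wasserstein distance between the law of $g(Y)$ and $\mathcal N(0,1)$. Put $\beta=(1+\sqrt5)/2$.

**Proposition 5.** For a monotone array, let $g$ be nondecreasing. Let $v$ be the right side of (4) or (5) for $u=g$. Then
$$\mathbf E[(X-g(Y))^2]\le v+\big(\sqrt v+w(g)\big)^2\le\beta^2\big(v+w(g)^2\big).$$

*Proof:* Let $\psi(x)=\mathbf E[g(Y)|X=x]$, and let $\tilde X\sim\mathcal N(0,1)$ be optimally coupled with $g(Y)$. Lemma 3 gives $\mathbf E[(g(Y)-\psi(X))^2]\le v$. By Lemma 2(a), (c) and the triangle inequality,
$$\mathbf E[(X-\psi(X))^2]\le\mathbf E[(\tilde X-\psi(X))^2]\le\big(w(g)+\sqrt v\big)^2.$$
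The errors $g(Y)-\psi(X)$ and $X-\psi(X)$ are orthogonal, which proves the first inequality. The second holds because the quadratic form $2s^2+2st+t^2$ has largest eigenvalue $\beta^2$. **Q.E.D.**

Both $v$ and $w(g)$ depend on the channel only through $Q$. The bound applies to any nondecreasing $g$, however it was obtained.

### B. Proposed Algorithm

Fix $\eta\in(0,1)$. We first construct a finite net of output distributions. An array is described by the $p(k-1)$ nondecreasing functions
$$F_{ij}(z)=\Pr[Y_i>j\,|\,\Phi(X)=z],\qquad0<z<1.$$
With independent uniform variables $U_i$, its output can be generated as
$$Y_i=1+\sum_j\mathbf 1\{U_i<F_{ij}(\Phi(X))\}.\tag{13}$$
Hence the output laws of two arrays differ in total variation by at most $\sum_{ij}\|F_{ij}-F'_{ij}\|_{L^1}$.

Let $J=\lceil2pk/\eta\rceil$. Classify a nondecreasing $F$ by the integers $\lfloor JF(l/J)\rfloor$, $0<l<J$. There are at most $4^J$ classes, and a telescoping sum shows that each has $L^1$ diameter at most $2/J$. We thus obtain $M\le4^{pkJ}$ distributions $Q_1,\dots,Q_M$ such that every output law $Q_W$ is within $\eta$ of one of them in total variation.

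---

**Algorithm LFO (Learn From Outputs)**

Input: the empirical distribution $\hat Q$ of the outputs, and $\eta$.

1. Let $\mathcal C$ be the set of monotone arrays $W$ such that $|Q_W(E)-\hat Q(E)|\le\eta$ for all sets $E=\{y:Q_j(y)>Q_{j'}(y)\}$. If $\mathcal C$ is empty, output $R=0$.
2. Choose $\tilde W\in\mathcal C$ whose $\mathsf{hmse}$ is within $\eta$ of the infimum over $\mathcal C$.
3. Let $f_S$ be a nondecreasing version of $m_S$ under $\tilde W$, clipped to $[-A,A]$, where $A^2=2\log(1/\eta)$. Set $g=\mathbf E_Sf_S$.
4. Set $U=\beta^2\Big(\sqrt{\mathsf{hmse}(\tilde W)+\eta}+A\sqrt{30\eta}\Big)^2$.
5. If $U<1$, output $g$, $a=1-U$ and $R=\frac12\log(1/U)$. Otherwise output $R=0$.

---

**Proposition 6.** Let $0<\varepsilon<1$ and $n\ge4p^2k^2\eta^{-3}+\eta^{-2}\log(2/\varepsilon)$. For every monotone array $W$, with probability at least $1-\varepsilon$,
$$I_W(g,a)\ge R\ge-\log\beta-\log\Big(\sqrt{\mathsf{hmse}+2\eta}+\sqrt{60\eta\log(1/\eta)}\Big).\tag{14}$$
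For a suitable $\eta$ depending only on $pk$, a sample size $n=O\big((pk)^9\log(2/\varepsilon)\big)$ gives $I_W(g,a)\ge R\ge I_W^*-\log k-6.4$ with the same probability.

*Proof:* By Hoeffding's inequality, $W\notin\mathcal C$ has probability at most $2M^2e^{-2n\eta^2}\le\varepsilon$. Suppose that $W\in\mathcal C$.

Take net points $Q_j$ and $Q_{j'}$ within $\eta$ of $Q_W$ and $Q_{\tilde W}$. Evaluating them on $\{Q_j>Q_{j'}\}$ shows that they are within $4\eta$ of each other. So $Q_W$ and $Q_{\tilde W}$ are within $6\eta$.

Let $v=\mathbf E\,\mathrm{var}_Sf_S(Y)$. Clipping increases a mean squared error by at most $\mathbf E[(|X|-A)_+^2]\le e^{-A^2/2}=\eta$. Thus, under $\tilde W$,
$$v+w(g)^2\le v+\mathbf E[(X-g)^2]=\mathbf E_S\mathbf E[(X-f_S)^2]\le\mathsf{hmse}(\tilde W)+\eta.$$

Now replace $Q_{\tilde W}$ by $Q_W$. Since $0\le\mathrm{var}_Sf_S\le A^2$, the value of $\sqrt v$ grows by at most $A\sqrt{6\eta}$. By a maximal coupling, $w(g)$ grows by at most $2A\sqrt{6\eta}$. Hence $\sqrt{v+w(g)^2}$ grows by at most $A\sqrt{30\eta}$.

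Proposition 5 gives $\mathbf E[(X-g)^2]\le U$ under $W$, and Lemma 1 gives $I_W(g,a)\ge R$. The other inequality in (14) follows from $\mathsf{hmse}(\tilde W)\le\mathsf{hmse}(W)+\eta$.

For the last claim, condition on the $U_i$ in (13). The output is then a nondecreasing function of $X$, and so takes at most $p(k-1)+1\le pk$ values. Hence $I(X;Y)\le\log(pk)$, and $\mathsf{hmse}\ge\mathsf{mmse}\ge(pk)^{-2}$ by the entropy bound [18].

Take $\eta=c/((pk)^2\log(pk))$ with a small absolute constant $c$. Then (14) gives $R\ge-\log(1.05\,\beta\sqrt{\mathsf{hmse}})$. Proposition 3 and $\log(1.05\cdot346\,\beta)<6.4$ complete the proof. **Q.E.D.**

## IV. Discussion on the Assumptions

Neither part of Definition 1 can simply be dropped, whatever $Q$ is.

Without conditional independence, the output could have law $Q$ and be independent of the input. Each antenna of this channel satisfies (1), and its GMI is zero.

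Without monotonicity, $W(y|x)$ could be replaced by $W(y|\tau(x))$, where $\tau(x)=\Phi^{-1}(2\Phi(|x|)-1)$. The antennas remain conditionally independent. The map $\tau$ preserves $\mathcal N(0,1)$, so $Q$ is unchanged. Since $\tau$ is even, $\mathbf E[X|Y]=0$, and the GMI is again zero.

## V. Conclusion

Over monotone arrays, the regression approach of [1] can be run without training inputs. The loss is at most that of erasing a random half of the antennas, plus $0.585$ bit. Its worst case is $\log k+O(1)$ over arrays of all sizes, and no fixed amount of training removes the term $\log k$.

Three questions remain. The best constant in Proposition 2 lies in $[2,9/4]$, and we have not determined it. The additive constant $6.3$ has not been optimized, so Propositions 2 and 5 are the informative bounds for small arrays. Finally, LFO has polynomial sample complexity, but we do not know a polynomial-time algorithm with the same guarantee.

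## Appendix: A Case Study

The proof of Proposition 5 also applies to real-valued outputs that are conditionally independent and stochastically increasing in the input. It suffices that $g(Y)$ be square integrable, since Lemma 2(c) extends by truncation.

Consider the unquantized channel $Y=\mathbf hX+Z$ of [1], with its eight positive gains and a total signal-to-noise ratio of 20 dB. The per-antenna ratios $s_i$ are approximately
$$13.07,\ 4.63,\ 4.86,\ 45.79,\ 25.14,\ 1.27,\ 3.11,\ 2.12.$$
Let $g$ be the linear MMSE estimator, and let $u_i$ in (4) be the linear MMSE estimator that omits antenna $i$. Then
$$v=\sum_i\Big(\frac1{101-s_i}-\frac1{101}\Big)\approx0.0146,\qquad w(g)=1-\sqrt{100/101}\approx0.0050.$$
Proposition 5 bounds the mean squared error by about $0.0304$. This guarantees about $2.52$ bits per channel use on every conditionally independent, stochastically increasing channel with the same output distribution. The known channel supports $3.33$ bits.
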